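# HELLINGER ERROR BOUNDS FOR AN ON-LINE ESTIMATION ALGORITHM FOR COUNTING PROCESSES WITH LINEAR INTENSITY

Claude

*Autonomous unpublished manuscript*

A counting process is observed whose intensity is linear in $m$ unknown parameters, with predictable and locally integrable regressors $\phi$. A recursive algorithm is given whose error, in a Hellinger type measure, is almost surely $O(m\log(2+\int_0^t|\phi_s|ds))$. Strong consistency follows when the information in the least favourable direction outgrows this logarithm. An example shows that information of merely logarithmic order may leave no consistent estimator at all. If the information grows regularly, as it does for nondegenerate periodic regressors, the error is bounded in probability, even when the Fisher information is infinite. If it is also asymptotically quadratic, the estimates are asymptotically normal.

MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 62F12, 93E12.

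KEY WORDS & PHRASES: counting process, recursive estimation, Hellinger distance, excitation, nonregular rate.

## 1. Introduction

Many models for failures, photon counts and self-exciting events use a counting process with intensity $p_0^T\phi_t$, where $\phi$ is observed and $p_0\in\mathbb R^m$ is unknown. The noise variance of such a process equals its intensity. Periods of low intensity can therefore be very informative, but they also make the gain of a recursive likelihood method hard to control.

Spreij [11] met this difficulty and passed to a least squares recursion. With $\Psi_t=\mathrm{tr}R_0^{-1}+\int_0^t|\phi_s|^2ds$, where $R_0$ is the initial gain matrix, he proved strong consistency under the conditions

$$\Psi_t\to\infty,\qquad \int_0^\infty\Psi_s^{-2}|\phi_s|^3ds<\infty,\qquad \Psi_t^{-1}\int_0^t\phi_s\phi_s^Tds\to C>0. \tag{1.1}$$

Further recursions and their asymptotic normality are treated in [12,13]. For regression with bounded conditional noise moments of order above two, Lai and Wei [8] need only that the smallest eigenvalue of the design matrix outgrows the logarithm of the largest. A semimartingale theory is given in [2]. Hellinger rates for the off-line likelihood estimator are derived from entropy conditions in [4].

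In the related problem of on-line portfolio selection, regret $O(m\log t)$ has recently been obtained with $O(m^3)$ stored numbers, and $O(m^2\log t)$ with $O(m^2)$ [7]. Those results allow adversarial nonnegative data, and they bound cumulative prediction loss rather than the error of the current estimate.

We insert one scalar weight in the recursion of [11], which keeps the storage at $O(m^2)$, and prove the following.

- The Hellinger type error of the current estimate satisfies a logarithmic bound at all times, for every predictable, locally integrable $\phi$ (theorem 4.2). No bound on $\phi$ or $p_0$ and no positive lower bound on the intensity is assumed. With a positive tuning constant $\kappa$, the resulting condition for consistency is strictly weaker than (1.1).
- With $\kappa=0$ and regularly growing information the logarithm disappears (theorem 4.3). For nondegenerate periodic regressors this gives the optimal rate, which may be faster than $t^{-1/2}$. For stationary ergodic regressors, a finite nonsingular Fisher information suffices for asymptotic efficiency.

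To our knowledge neither result is available for earlier recursive estimators. A change of the recursion is unavoidable, since both fail for least squares (examples 4.4 and 4.6).

Section 2 introduces the model and the measure of error, and section 3 the algorithm. The theorems are proved in section 4. Their sharpness is discussed in section 5.

## 2. Preliminary results

**2.1.** We work on a filtered probability space satisfying the usual conditions. Let $n$ be a nonexplosive counting process with $n_0=0$ and intensity $\lambda$, so that $\bar n_t=n_t-\int_0^t\lambda_sds$ is a local martingale [1]. We write $|v|$ for the Euclidean norm and $\|v\|_G^2=v^TGv$. Two standard results will be used.

*Lenglart's inequality* [9]. Let $Y$ be adapted and càdlàg, and let $B\ge0$ be adapted, continuous and increasing. Suppose that $0\le Y\le B+N$ for a local martingale $N$ with $N_0=0$. Then $EY_\tau\le EB_\tau$ for finite stopping times $\tau$, and

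$$E\sup_tY_t^q\le\frac{2-q}{1-q}\,EB_\infty^q,\qquad 0<q<1. \tag{2.1}$$

*The martingale central limit theorem* [6, Ch. VIII]. Let $g^{(t)}$ be locally bounded predictable processes. Suppose that $\int_0^t(g^{(t)})^2\lambda\,ds\to c$, a constant, and $\int_0^t|g^{(t)}|^3\lambda\,ds\to0$, both in probability. Then $\int_0^tg^{(t)}d\bar n\Rightarrow N(0,c)$.

**2.2 The model.** Our standing assumption is

$$\lambda_t=p_0^T\phi_t\ge0, \tag{2.2}$$

where $\phi$ is an observed predictable process in $\mathbb R^m$ with $\int_0^t|\phi_s|ds<\infty$ a.s. for every $t$. The components of $\phi$ and $p_0$ may have either sign. Quotients $0/0$ are read as $0$.

**2.3 The measure of error.** Fix $\kappa\ge0$ and define

$$f_s(x)=\frac{x^2}{\kappa+\lambda_s+|x|},\qquad D_t(v)=\int_0^tf_s(v^T\phi_s)ds,\qquad h_t=\min_{|v|=1}D_t(v).$$

The function $f_s$ is even, convex and increasing in $|x|$. For $a\ge0$,

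$$\min(a,a^2)f_s(x)\le f_s(ax)\le\max(a,a^2)f_s(x). \tag{2.3}$$

Let $\kappa=0$ and let $p^T\phi\ge0$. Then

$$\tfrac14D_t(p-p_0)\le\int_0^t\Big(\sqrt{p^T\phi_s}-\sqrt{\lambda_s}\Big)^2ds\le2D_t(p-p_0), \tag{2.4}$$

because $\frac12(\lambda+|a-\lambda|)\le(\sqrt a+\sqrt\lambda)^2\le4(\lambda+|a-\lambda|)$ for $a\geq 0$. Thus $D_t$ is equivalent to the squared Hellinger distance, and it remains defined when $p^T\phi$ changes sign. In the special case $\lambda\ge\varepsilon|\phi|$, $h_t$ is comparable to the smallest eigenvalue of the Fisher information $\int_0^t\phi\phi^T\lambda^{-1}ds$.

## 3. Derivation of the algorithm

We first state the recursion, then explain the choice of the weight and check that a solution exists.

**3.1 Algorithm.** Choose a deterministic $\hat p_0\in\mathbb R^m$ and a deterministic positive definite $R_0$, and let

$$d\hat p_t=\mu_t^{-1}R_t\phi_t\,(dn_t-\phi_t^T\hat p_{t-}dt), \tag{3.1}$$

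$$dR_t=-\mu_t^{-1}R_t\phi_t\phi_t^TR_t\,dt, \tag{3.2}$$

$$\mu_t=\max\{\phi_t^T\hat p_{t-},\ r_t,\ \kappa\},\qquad r_t=\|\phi_t\|_{R_t}. \tag{3.3}$$

**3.2.** The choice $\mu=1$ gives the algorithm of [11]. The method of scoring suggests $\mu=\phi^T\hat p_-$, and this is the denominator that obstructed the analysis in [11, section 3]. Now $r$ is the nominal standard error of the prediction $\phi^T\hat p_-$. Rule (3.3) therefore uses the prediction only when it exceeds its own standard error.

A floor proportional to $r$ was used for linear bandits by He, Zhou, Zhang and Gu [5]. Zhou and Gu [14] take its maximum with a constant and a known upper bound for the variance. For Poisson observations, upper confidence bounds serve as variances in [10]. In (3.3), by contrast, $\mu$ may be far below the true variance $\lambda$. The prediction error is then large, and we shall see that the resulting decrease of the Lyapunov function pays for the excess noise.

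**3.3 Existence.** With $A=R^{-1}$, the algorithm becomes

$$dA=\mu^{-1}\phi\phi^Tdt,\qquad d(A\hat p)=\mu^{-1}\phi\,dn. \tag{3.4}$$

Between jumps $A\hat p$ is constant, and $A$ solves an ordinary differential equation. Since $\mu\ge r$, its right hand side is bounded and Lipschitz on compact sets of positive definite matrices, with constants proportional to $|\phi_t|$. Picard iteration gives a unique adapted local solution.

Put $T=\mathrm{tr}(R_0A)$. Then $R\ge R_0/T$, so $\mu\ge\|\phi\|_{R_0}/\sqrt T$ and

$$d\sqrt T\le\tfrac12\|\phi\|_{R_0}dt. \tag{3.5}$$

As also $A\ge A_0$, the solution exists for all $t$. The integrand $\phi/\mu$ is locally bounded, because $\|\phi/\mu\|_R\le1$.

If $\kappa>0$ we also have $dT\le\kappa^{-1}\|\phi\|^2_{R_0}dt$. Since $\det(R_0A)\le(T/m)^m$ and $T_0=m$, we obtain

$$L_t:=\int_0^t\frac{r_s^2}{\mu_s}ds=\log\det(R_0A_t)\le\ell_t, \tag{3.6}$$

where

$$\ell_t=m\log\min\Big\{\Big(1+\int_0^t\|\phi_s\|_{R_0}ds\Big)^2,\ 1+\kappa^{-1}\int_0^t\|\phi_s\|_{R_0}^2ds\Big\}.$$

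The second entry of the minimum is omitted when $\kappa=0$.

## 4. Convergence proof

We use the quadratic Lyapunov function of least squares theory [8,11]. Put

$$\tilde p=\hat p-p_0,\quad M=A\tilde p,\quad V=\|\tilde p\|_A^2=\|M\|_R^2,\quad e=\phi^T\tilde p_-,\quad w=\max(|e|,r),$$

and let $Q_t=\int_0^te^2\mu^{-1}ds$ and $S=Q+L$. By (3.3) and the Cauchy–Schwarz inequality,

$$r\le\mu,\qquad \lambda-|e|\le\mu\le\kappa+\lambda+w,\qquad |e|\le r\sqrt{V_-}. \tag{4.1}$$

**4.1 Lemma.**

*(a) $V+\frac12Q-\frac32L$ is a local martingale minus an increasing process.*

*(b) For all $s\le t$ and all $v\in\mathbb R^m$,*
$$D_t(v)-D_s(v)\le v^T(A_t-A_s)v+S_t-S_s.$$

*(c) There is a random variable $Z\ge0$, with $P(Z>x)\le3\exp(-\sqrt x/40)$ for $x>0$, such that a.s.*
$$V_t+Q_t\le Z+16V_0+32L_t\quad\text{for all }t.$$

*Proof.* (a) By (3.4), $dM=\mu^{-1}\phi\,d\bar n$. The product rule for $M^TRM$ gives

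$$dV=g\,d\bar n+\Big(\frac{\lambda r^2}{\mu^2}-\frac{e^2}{\mu}\Big)dt,\qquad g=\frac{2e}{\mu}+\frac{r^2}{\mu^2}. \tag{4.2}$$

The assertion follows because, by (4.1),

$$\frac{\lambda r^2}{\mu^2}\le\frac{r^2+|e|r}{\mu}\le\frac{3r^2+e^2}{2\mu}. \tag{4.3}$$

(b) Let $x=v^T\phi$. If $|x|\ge w$, then $\mu\le\kappa+\lambda+|x|$ and $f(x)\le x^2/\mu$. If $|x|<w$, then $f(x)\le f(w)\le w^2/\mu$. In both cases $f(x)\le(x^2+e^2+r^2)/\mu$, and we integrate this inequality.

(c) Put $W=V+Q/4$, $Y=W-V_0-2L$ and $\beta=(e^2/4+r^2/2)/\mu$. By (4.2) and (4.3), $dY$ is the sum of $g\,d\bar n$ and a drift not exceeding $-\beta\,dt$.

Fix $K>0$ and let $\tau=\inf\{t:W_t>K\}$. On $(0,\tau]$ we have $V_-\le K$. Hence (4.1) gives $\lambda/\mu\le1+\sqrt K$, $|g|\le2(1+\sqrt K)$ and

$$\lambda g^2\le(1+\sqrt K)\frac{(2|e|+r)^2}{\mu}\le18(1+\sqrt K)\beta.$$

Take $\eta=1/(10(1+\sqrt K))$. Since $\exp(y)-1-y\le\frac59y^2$ for $|y|\le\frac15$, we get

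$$\lambda\big(\exp(\eta g)-1-\eta g\big)\le\eta\beta\quad\text{on }(0,\tau].$$

Therefore $\exp(\eta Y_{t\wedge\tau})$ is a nonnegative supermartingale starting at $1$. If $W_t>K$ and $V_0+2L_t\le K/2$ for some $t$, then $\tau\le t$ and $Y_\tau\ge K/2$. By the maximal inequality this event has probability at most

$$\exp(-\eta K/2)\le\exp\big((1-\sqrt K)/20\big).$$

Now let $Z=4\sup_t(W_t-4V_0-8L_t)^+$. The asserted inequality holds because $V+Q\le4W$. If $Z>x$, then $W_t>x/4+4(V_0+2L_t)$ for some $t$. Let $K$ be the first of the numbers $2^jx/4$, $j\ge0$, that is at least $2(V_0+2L_t)$. Then $K<W_t$, so the event above occurs for this $K$. With $y=\sqrt x/40$ we conclude that

$$P(Z>x)\le\sum_{j\ge0}\exp\big(\tfrac1{20}-2^{j/2}y\big)\le\frac{\exp(\frac1{20}-y)}{1-\exp(-(\sqrt2-1)y)}.$$

This is at most $3\exp(-y)$ when $y\ge\log3$. For smaller $y$ the bound is trivial. ∎

**4.2.** The main theorem needs no assumption beyond 2.2.

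**Theorem.** *Consider the algorithm (3.1)–(3.3) with any $\kappa\ge0$.*

*(a) With $Z$ as in lemma 4.1, almost surely*
$$D_t(\hat p_t-p_0)\le Z+16V_0+33\,\ell_t\quad\text{for all }t.$$
*Moreover $ED_\tau(\hat p_\tau-p_0)\le2V_0+4E\ell_\tau$ for every finite stopping time $\tau$.*

*(b) Almost surely on the event*
$$h_t/(1+\ell_t)\to\infty \tag{4.4}$$
*we have $\hat p_t\to p_0$, and $|\hat p_t-p_0|^2=O((1+\ell_t)/h_t)$.*

*(c) Let $\kappa>0$ and assume that a.s.*

*(i) $\Psi_t\to\infty$,*

*(ii) $\int_0^t\Psi_s^{-2}|\phi_s|^3ds=o(\log\Psi_t)$,*

*(iii) the smallest eigenvalue of $\Psi_t^{-1}\int_0^t\phi_s\phi_s^Tds$ has a positive lower limit.*

*Then a.s. (4.4) holds, $\hat p_t\to p_0$, and $\Psi_t^{-1}\int_0^t(\phi_s^T\tilde p_s)^2ds\to0$. In particular this is so under (1.1).*

*Proof.* (a) Lemma 4.1(b) holds pathwise, so we may take $v=\tilde p_t$ in it. This gives $D_t(\tilde p_t)\le V_t+Q_t+L_t$. The first bound follows from lemma 4.1(c) and (3.6). The second follows from lemma 4.1(a), which yields $E(V_\tau+Q_\tau)\le2V_0+3EL_\tau$.

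(b) By (2.3), $\min(|\tilde p_t|,|\tilde p_t|^2)\,h_t\le D_t(\tilde p_t)$. Now apply (a).

(c) Let $|v|=1$ and $x=v^T\phi$. Integration by parts, (i) and (iii) give

$$\int_0^t\frac{x_s^2}{\Psi_s}ds\ge\int_0^t\Big(\int_0^sx_u^2du\Big)\frac{d\Psi_s}{\Psi_s^2}\ge c\log\Psi_t$$

for large $t$, uniformly in $v$, with a random $c>0$. By the Cauchy–Schwarz inequality,

$$(c\log\Psi_t)^2\le D_t(v)\int_0^t\frac{x^2(\kappa+\lambda+|x|)}{\Psi^2}ds\le D_t(v)\Big(\frac\kappa{\Psi_0}+(1+|p_0|)\int_0^t\frac{|\phi|^3}{\Psi^2}ds\Big).$$

Hence $h_t/\log\Psi_t\to\infty$ by (ii). Since $\kappa>0$, we have $\ell_t=O(\log\Psi_t)$, and (4.4) follows. Finally, $\int_0^t(\phi^T\tilde p)^2ds\le\int_0^t|\tilde p|^2d\Psi=o(\Psi_t)$ by (b). ∎

**4.3.** We next remove the logarithm when the information grows regularly. Different directions may have different rates of growth.

**Theorem.** *Let $\kappa=0$. Suppose there are deterministic times $0\le t_0<t_1<\cdots\to\infty$, deterministic positive definite matrices $G_k$ and a constant $K$ with the following properties, where $\Delta_k=D_{t_k}-D_{t_{k-1}}$.*

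*(i) $2G_{k-1}\le G_k\le KG_{k-1}$ for $k\ge1$.*

*(ii) Almost surely, for all large $k$, $K^{-1}\le\Delta_k(v)\le K$ whenever $\|v\|_{G_k}=1$.*

*Then, as $t\to\infty$:*

*(a) $D_t(\hat p_t-p_0)=O_P(1)$.*

*(b) If there are also deterministic invertible matrices $B_t$ such that $D_t(B_tu)\to|u|^2$ in probability for every $u\in\mathbb R^m$, then*
$$B_t^{-1}(\hat p_t-p_0)\Rightarrow N(0,I).$$

*Proof.* The main task is to show that the four sequences

$$\sup_{t_{k-1}\le t\le t_k}V_t,\qquad S_{t_k}-S_{t_{k-1}},\qquad \mathrm{tr}(G_k^{-1}A_{t_k}),\qquad \mathrm{tr}(G_kR_{t_k}) \tag{4.5}$$

are bounded in probability. To this end we bound a moment of the second sequence by a sublinear function of itself.

*Step 1: localization.* Choose $k_0$ and then $N$ so that, with probability as close to one as we please, the inequalities in (ii) hold for all $k>k_0$ and $V_{t_{k_0}}+\mathrm{tr}A_{t_{k_0}}\le N$. Condition on the latter event, which does not change the intensity after $t_{k_0}$. Renumber so that $k_0=0$.

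Let $\sigma$ be the first time $t>t_0$ at which one of the following occurs for some $k\geq1$:

- $t\in(t_{k-1},t_k]$ and $\max_{\|v\|_{G_k}=1}(D_t(v)-D_{t_{k-1}}(v))\ge2K$;
- $t=t_k$ and the lower bound in (ii) fails for this $k$.

This is a stopping time, and it is infinite on the event just chosen. Put $\tau_k=t_k\wedge\sigma$ and

$$a_k=\mathrm{tr}(G_k^{-1}A_{\tau_k}),\qquad b_k=1_{\{\sigma>t_k\}}\mathrm{tr}(G_kR_{t_k}),\qquad U_k=1_{\{\sigma>t_k\}}V_{t_k}.$$

For $k=0$ these variables are bounded. For $k\ge1$ put

$$\zeta_k=S_{\tau_k}-S_{\tau_{k-1}},\qquad d_k=L_{\tau_k}-L_{\tau_{k-1}},\qquad \nu_k=\|M_{\tau_k}-M_{\tau_{k-1}}\|_{R_{\tau_k}}^2,$$

and let $\nu_0=U_0$.

Write $z=\|\phi\|_{G_k^{-1}}$. For a $G_k$-orthonormal basis $v_1,\dots,v_m$ we have $z^2=\sum_i(v_i^T\phi)^2$, so $f(z)\le\sum_if(v_i^T\phi)$. Hence

$$\int_{\tau_{k-1}}^{\tau_k}f(z)ds\le2mK. \tag{4.6}$$

Since $f(z)\ge z/(1+\|p_0\|_{G_k})$, the integral of $|\phi|$ over each stopped block is bounded. By (3.5) each $L_{\tau_k}$ is bounded, and by lemma 4.1(a) each $\zeta_k$ is integrable. Fix $\bar k$ and define the finite number

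$$X=3+\max_{1\le k\le\bar k}E\sqrt{\zeta_k}.$$

In steps 2 and 3 we take $k\le\bar k$, and $C$ denotes constants that depend on neither $k$ nor $\bar k$.

*Step 2: the matrix $A$.* On $\{\sigma>t_k\}$, let $\|v\|_{G_k}=1$ and $y=2K(1+\zeta_k)$. By (2.3) and lemma 4.1(b),

$$2(1+\zeta_k)\le\Delta_k(yv)\le y^2\,v^TA_{t_k}v+\zeta_k.$$

Thus $A_{t_k}\ge G_k/(4K^2(1+\zeta_k))$, and $b_k\le C(1+\zeta_k)$.

On $(\tau_{k-1},\tau_k]$ we have $A\le a_kG_k$, so $z\le r\sqrt{a_k}\le\mu\sqrt{a_k}$. Also $f(z)|e|\le e^2+f(z)^2\le e^2+zf(z)$. Using $\lambda\le\mu+|e|$, we find

$$\frac{z^2}\mu=f(z)\frac{\lambda+z}\mu\le(1+2\sqrt{a_k})f(z)+\frac{e^2}\mu.$$

By (3.4), (i) and (4.6),

$$a_k\le\tfrac12a_{k-1}+2mK(1+2\sqrt{a_k})+\zeta_k,$$

and therefore $a_k\le\frac23a_{k-1}+C(1+\zeta_k)$. Taking square roots and iterating gives

$$E\sqrt{a_k}\le CX,\qquad E\sqrt{b_k}\le CX. \tag{4.7}$$

On $\{\sigma>t_{k-1}\}$ we have $A_{\tau_k}\le Ka_kb_{k-1}A_{t_{k-1}}$, and elsewhere $d_k=0$. So (3.6) gives $d_k\le4m\log(1+(Ka_kb_{k-1})^{1/4})$. The inequalities of Jensen and Cauchy–Schwarz now yield

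$$Ed_k\le C\log X. \tag{4.8}$$

*Step 3: the martingale $M$.* Apply the computation leading to (4.2) to $\|M_t-M_{\tau_{k-1}}\|_{R_t}^2$ on $[\tau_{k-1},\tau_k]$. The drift is at most $\lambda r^2/\mu^2$. By the first inequality in (4.3), its integral is at most $2\sqrt{d_k\zeta_k}$. Hence (2.1) and Hölder's inequality give

$$E\nu_k^{2/3}\le CE(d_k\zeta_k)^{1/3}\le C(Ed_k)^{1/3}(E\sqrt{\zeta_k})^{2/3}\le CX^{2/3}(\log X)^{1/3}. \tag{4.9}$$

The final bound also holds for $k=0$.

For $j\le k$ put $\gamma_{jk}=\min(1,2^{j-k}a_jb_k)$. On $\{\sigma>t_k\}$ we have $A_{t_j}\le A_{t_k}$ and

$$A_{t_j}\le a_jG_j\le2^{j-k}a_jG_k\le2^{j-k}a_jb_kA_{t_k}.$$

Thus $R_{t_k}\le\gamma_{jk}R_{t_j}$ on this event. Splitting $M_{t_k}$ into $M_{t_0}$ and its increments over the blocks, we get

$$\sqrt{U_k}\le\sum_{j=0}^k\sqrt{\gamma_{jk}\nu_j}.$$

By (4.7), $E\gamma_{jk}^2\le E\gamma_{jk}^{1/4}\le\min(1,C2^{(j-k)/4}X)$, so that $\sum_j(E\gamma_{jk}^2)^{1/4}\le C\log X$. With (4.9) and Hölder's inequality,

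$$E\sqrt{U_k}\le\sum_{j=0}^k(E\gamma_{jk}^2)^{1/4}(E\nu_j^{2/3})^{3/4}\le CX^{1/2}(\log X)^{5/4}.$$

Finally apply lemma 4.1(a) and (2.1), with $q=\frac12$, on $[t_{k-1},\tau_k]$ and on the event $\{\sigma>t_{k-1}\}$:

$$E\sqrt{\zeta_k}+E\Big[1_{\{\sigma>t_{k-1}\}}\sup_{[t_{k-1},\tau_k]}\sqrt V\Big]\le C\big(E\sqrt{U_{k-1}}+E\sqrt{d_k}\big)\le CX^{1/2}(\log X)^{5/4}. \tag{4.10}$$

It follows that $X\le CX^{1/2}(\log X)^{5/4}$, so $X$ is bounded independently of $\bar k$. In view of (4.7), (4.10) and step 1, the sequences (4.5) are bounded in probability. We return to the original probability measure and numbering.

*Step 4: proof of (a).* Put $\Delta_0=D_{t_0}$. By (ii), $\xi=\sup_i\max_{\|v\|_{G_i}=1}\Delta_i(v)$ is a.s. finite. If $\|v\|_{G_j}=1$, then $\Delta_i(v)\le\xi2^{(i-j)/2}$ for $i\le j$, by (i) and (2.3). Summing and scaling gives

$$D_{t_j}(v)\le4\xi\max\big(\|v\|_{G_j},\|v\|_{G_j}^2\big)\quad\text{for all }j\text{ and }v. \tag{4.11}$$

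From now on define $k=k(t)$ by $t_k\le t<t_{k+1}$. Then

$$\|\tilde p_t\|^2_{G_{k+1}}\le K\,\mathrm{tr}(G_kR_{t_k})V_t=O_P(1),$$

and (a) follows from (4.11) with $j=k+1$.

*Step 5: proof of (b).* Fix $u$, and put $v=B_tu$ and $x_s=v^T\phi_s$. The deterministic numbers $\|v\|_{G_k}$ stay bounded as $t\to\infty$. Indeed, whenever they exceed $1$, (ii) and (2.3) give $D_t(v)\ge\|v\|_{G_k}/K$ with probability tending to one.

Fix $J$ and put $j=k-J$. We claim that

$$\int_{t_j}^t\Big(\Big|\frac{x^2}\mu-f(x)\Big|+\Big|\frac{x^2\lambda}{\mu^2}-f(x)\Big|+\frac{|x|^3\lambda}{\mu^3}\Big)ds\to0\quad\text{in probability}. \tag{4.12}$$

Let $\rho=(\lambda+|x|)/\mu$, so that $x^2/\mu=\rho f(x)$. By (4.1), $\rho\le1+\sqrt{V_-}+\|v\|_{A_t}$. Hence the supremum of $\rho$ over $(t_j,t]$ is $O_P(1)$ by (4.5). The integrand in (4.12) is at most $3(1+\rho)^3f(x)$.

Let $0<\delta<\frac12$. Where $\max(|x|,w)\le\delta\lambda$, (4.1) gives $|\mu-\lambda|\le\delta\lambda$. There the integrand is at most $C\delta f(x)$, with an absolute constant $C$. So it suffices to show that the integral of $f(x)$ over the rest of $(t_j,t]$ tends to zero in probability.

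Take $0<\varepsilon<\delta$. The assumption of (b) gives

$$\int_0^tf(x)\frac{|x|}{\lambda+2|x|}ds=D_t(v)-\tfrac14D_t(2v)\to0$$

in probability, so the set $\{|x|>\varepsilon\lambda\}$ contributes $o_P(1)$. On $\{|x|\le\varepsilon\lambda,\ w>\delta\lambda\}$ we have $f(x)\le(\varepsilon/\delta)f(w)\le(\varepsilon/\delta)w^2/\mu$. This set contributes at most $(\varepsilon/\delta)(S_t-S_{t_j})$, and $S_t-S_{t_j}=O_P(1)$ by (4.5). Since $\varepsilon$ is arbitrary, (4.12) follows.

As (4.12) holds for every fixed $J$, it also holds for some deterministic $J=J(t)\le k(t)$ tending to infinity. For this choice $\|v\|_{G_j}\to0$, by (i). Then (4.11) and (4.5) show that

$$D_{t_j}(v),\qquad\|v\|_{A_{t_j}},\qquad|v^TM_{t_j}|\le\|v\|_{A_{t_j}}\sqrt{V_{t_j}}$$

all tend to zero in probability. In particular $\int_{t_j}^tf(x)ds\to|u|^2$ in probability. By (4.12) and the central limit theorem,

$$v^TA_tv\to|u|^2\ \text{ in probability},\qquad v^TM_t=o_P(1)+\int_{t_j}^t\frac x\mu\,d\bar n\Rightarrow N(0,|u|^2).$$

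Polarization and the Cramér–Wold device give $B_t^TA_tB_t\to I$ in probability and $B_t^TM_t\Rightarrow N(0,I)$. Since $B_t^{-1}\tilde p_t=(B_t^TA_tB_t)^{-1}B_t^TM_t$, the proof is complete. ∎

**4.4 Example (periodic regressors).** Let $\kappa=0$, and let $\phi$ be deterministic with period $T$ and with components that are linearly independent in $L^1[0,T]$. Then theorem 4.3(a) applies, whatever the zeros of the intensity.

To see this, put $q=2m$ and $t_k=q^kT$, so that $\Delta_k=(q-1)q^{k-1}D_T$. The sets $C_k=\{(q-1)q^{k-1}D_T\le1\}$ are symmetric convex bodies, and (2.3) gives $\sqrt q\,C_k\subset C_{k-1}\subset qC_k$. By John's theorem there are ellipsoids $\mathcal E_k=\{\|v\|_{G_k}\le1\}$ with $\mathcal E_k\subset C_k\subset\sqrt m\,\mathcal E_k$. Consequently $2G_{k-1}\le G_k\le4m^3G_{k-1}$, and $1/m\le\Delta_k\le1$ on the boundary of $\mathcal E_k$.

Consider in particular $\phi_t=(1,1+\sin t)^T$, the example of [11], with $p_0=(0,1)^T$. The Fisher information for the first component is infinite. Let $|v|\le1$. Then $D_{2\pi}(v)\ge c|v|^2$ by (2.3). Moreover $f(v^T\phi)\ge|v_1|/4$ on $\{1+\sin s\le|v_1|/2\}$, a set of measure at least $c|v_1|^{1/2}$ in each period. Thus $D_{2\pi}(v)\ge c'(|v_1|^{3/2}+v_2^2)$, and theorems 4.2(b) and 4.3(a) give

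$$\tilde p_{1t}=O_P(t^{-2/3}),\qquad\tilde p_{2t}=O_P(t^{-1/2}).$$

For least squares, the central limit theorem shows that $\sqrt t\,\tilde p_t$ has a nondegenerate normal limit. Its first component therefore converges only at the rate $t^{-1/2}$.

**4.5 Example (ergodic regressors).** Let $\kappa=0$, let $\phi$ be stationary and ergodic, and let $\mathcal I=E[\phi_0\phi_0^T/\lambda_0]$ be finite and positive definite. Apply the ergodic theorem to $(u^T\phi)^2/(\lambda+\varepsilon|u^T\phi|)$, with $\varepsilon=0$ for an upper bound and $\varepsilon\downarrow0$ for a lower bound. This gives $D_t(u/\sqrt t)\to u^T\mathcal Iu$ a.s. By convexity the convergence is locally uniform in $u$.

Theorem 4.3 therefore applies with $t_k=2^k$, $G_k=2^k\mathcal I$, $K=3$ and $B_t=(t\mathcal I)^{-1/2}$. We obtain the efficient limit

$$\sqrt t\,(\hat p_t-p_0)\Rightarrow N(0,\mathcal I^{-1}).$$

**4.6 Example (unbounded regressors).** Let $m=1$ and $p_0>0$. Let $\phi=2^k$ on $(k,k+2^{-k}]$ for $k\geq0$, and $\phi=0$ elsewhere. The least squares error at time $k+1$ is

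$$\frac{R_0^{-1}\tilde p_0+\sum_{j\le k}2^j(N_j-p_0)}{R_0^{-1}+2^{k+1}-1},$$

where the $N_j$ are independent Poisson variables with mean $p_0$. It does not tend to zero even in probability. On the other hand, for every $\kappa\ge0$, $h_t$ grows linearly and $\ell_t=O(\log t)$. So algorithm 3.1 has $|\tilde p_t|^2=O(t^{-1}\log t)$ a.s.

## 5. Remarks

**5.1.** The logarithm in theorem 4.2 cannot be removed by any estimator, on-line or not. We use the classical fact that a Pólya process is a mixed Poisson process, cf. [3]. The example is a counterpart of the one given for least squares in [8].

**Proposition.** *Let $\kappa=0$ and $\phi_t=(1,x_t)^T$ with $x_t=(n_{t-}+1)/(t+1)$. Consider the parameter values $p^*=(0,1)^T$ and $p^\theta=(\theta,0)^T$, $\theta>0$.*

*(a) At each of them, $\ell_t\sim4\log t$ and $\liminf h_t/\ell_t>0$ a.s.*

*(b) No estimator $q_t$ based on $(n_s)_{s\le t}$ is consistent in probability at all of them.*

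*(c) For every such estimator, at least one of these values $p_0$ satisfies*
$$P\Big(\limsup_{t\to\infty,\ t\in\mathbb N}\frac{D_t(q_t-p_0)}{\log t}\ge\frac14\Big)\ge\frac12.$$

*Proof.* Give $\theta$ the standard exponential distribution and, given $\theta$, let $n$ be Poisson with rate $\theta$. The posterior mean of $\theta$ just before $t$ is $x_t$. Hence $x$ is the intensity of $n$ in its own filtration. This intensity determines the law [1], so

$$P_*=\int_0^\infty P_\theta\exp(-\theta)\,d\theta. \tag{5.1}$$

If $q_t\to p^*$ in $P_*$-probability, a subsequence converges $P_*$-a.s. By (5.1) it converges to $p^*$ also $P_\theta$-a.s. for almost every $\theta$. This proves (b).

Under $P_\theta$, put $y=x-\theta$ and $N_t=n_t+1-\theta(t+1)$. Then

$$d\frac{N_t^2}{t+1}=-y_t^2dt+2y_t\,d\bar n_t+\frac{dn_t}{t+1}.$$

The law of the iterated logarithm gives $N_t^2/(t+1)=o(\log t)$ and $\int_0^ty\,ds=o(\sqrt{t\log t})$. The strong law for martingales gives $\int_0^ty\,d\bar n=o(\int_0^ty^2ds)+O(1)$ and $\int_0^t(s+1)^{-1}dn_s\sim\theta\log t$. Therefore $\int_0^ty^2ds\sim\theta\log t$, and uniformly in $|v|=1$,

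$$\int_0^t(v^T\phi_s)^2ds\sim(v_1+\theta v_2)^2t+\theta v_2^2\log t.$$

Since $x_t\to\theta$, the denominators in $D_t(v)$ are bounded along each path, for either choice of the intensity. Thus (a) holds under $P_\theta$, and by (5.1) also under $P_*$.

For (c), write $D^\theta$ and $D^*$ for the error measures belonging to the intensities $\theta$ and $x$. We have $D_t^\theta((p^*-p^\theta)/2)\sim\frac14\log t$. By convexity,

$$D_t^\theta\big((p^*-p^\theta)/2\big)\le\max\{D_t^\theta(q_t-p^\theta),\,D_t^\theta(q_t-p^*)\}.$$

The same holds with all integrals restricted to $[s_0,t]$. For large $s_0$ the ratio of the integrands of $D^\theta$ and $D^*$ on that interval is uniformly close to $1$. Hence, under the joint law of $(\theta,n)$,

$$\liminf\frac{\max\{D_t^\theta(q_t-p^\theta),\,D_t^*(q_t-p^*)\}}{\log t}\ge\frac14\quad\text{a.s.}$$

One of the two terms, divided by $\log t$, therefore has upper limit at least $\frac14$ with probability at least $\frac12$. Now (c) follows from (5.1) or by conditioning on $\theta$. ∎

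So (4.4) cannot be relaxed to a positive lower limit. For even $m$, run $m/2$ copies of this model in turn on successive unit intervals, with independent values of $\theta$. The error measures add, and the same proof gives $m/8$ in place of $1/4$. The order $m\log t$ in theorem 4.2(a) is thus sharp in both variables.

**5.2.** Let $\phi$ be deterministic and $\kappa=0$. For two admissible values $p_0$ and $p$, the Hellinger affinity of the laws of $n$ on $[0,t]$ is $\exp(-H/2)$, where $H$ is the middle term of (2.4). It is therefore at least $\exp(-D_t(p-p_0))$. Parameter values at bounded $D_t$-distance cannot be distinguished with vanishing error probabilities. In this sense the rate in theorem 4.3(a) is optimal.

**5.3.** Condition (4.4) depends on $\kappa$, but for consistency one need not choose between $\kappa=0$ and $\kappa=1$. Run both recursions and report the estimate with the smaller value of $(1+L_t)\mathrm{tr}R_t$. By lemma 4.1(c), both satisfy

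$$|\tilde p_t|^2\le V_t\,\mathrm{tr}R_t=O\big((1+L_t)\mathrm{tr}R_t\big)\quad\text{a.s.}$$

By lemma 4.1(b) and (c), the smallest eigenvalue of $A_t$ is at least $h_t-O(1+\ell_t)$. The reported estimate is thus consistent whenever (4.4) holds for either value of $\kappa$.

**5.4.** All results assume that the model (2.2) is correct. They concern the recursion (3.1)–(3.3), and do not settle the convergence of the other Newton type recursion proposed in [11, (3.8), (3.13)].
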